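# Residual-as-Teacher on a Sub-population: Locality, Parity and Boundary Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual-as-teacher (RaT) method of Yamamoto and Wainwright repeatedly fits a biased teacher to the student's residuals. We ask what it does when the target is a sub-population of the source. For kernel student–teacher pairs with a fixed teacher ridge, we compute the large-sample limit of RaT. The teacher's bias is removed for every regression function if and only if the inverse of the kernel operator is local on the target. For a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, this holds for all targets exactly when $\nu+d/2$ is an integer. Thus the Laplace kernel succeeds in odd dimensions and fails in even ones. When the order is not an integer and the target is a ball, generic regression functions have constant error under every student regularization, and there are instances on which soft matching has error $O(1/n)$ while RaT is inconsistent. When the order is an integer, the bias concentrates at the edge of the target, and optimally tuned RaT has the exact rate $n^{-1/(d+1)}$, whatever the smoothness.

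## 1 Introduction

Distillation trains a student model on the outputs of a teacher [HVD15]. A common purpose is specialization: the teacher is trained on a broad population, and the student is needed on only one part of it. This is a mild form of covariate shift. The likelihood ratio is bounded, and tuned kernel ridge regression (KRR) on the source sample is minimax-optimal [MPW23].

**Soft matching and residual feedback:** A student that imitates its teacher, a procedure called soft matching (SM), inherits the teacher's bias. Yamamoto and Wainwright [YW26a] proposed fitting the teacher to the student's residuals instead. For a KRR teacher with fixed ridge $\lambda$, they construct problems on which the resulting RaT estimate is minimax-optimal and SM is inconsistent. They ask how far this optimality extends. Later work develops a related additive method [YW26b] and a separation from direct matching for language models [HZS26].

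The construction of [YW26a] has commuting source and target covariances, and a regression function in the span of the kernel sections at the target points. A regression function that varies freely in a region containing source data but no target data is therefore outside its scope.

**Source data outside the target:** What do the labels in such a region do to RaT? The student's fitting criterion ignores the region, so its residuals there need not be small. The teacher smooths these residuals into the target, and the student corrects errors that it did not make. We determine when this effect survives as the sample sizes grow, and what it costs when it does not.

The answer involves two classical notions. The first is locality of an inverse covariance, which underlies the Markov property of Gaussian fields [Pit71]. The second is anti-locality of fractional powers of $1-\Delta$ [SG65, Mur73], which we turn into a density statement as in [GSU20]. Boundary effects are also known to limit the order of kernel approximation [Joh98, Han17]. The effect found here is different in that its rate does not improve with the order of the kernel.

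**Our contributions:** Theorem 1 gives the limit of RaT for a general kernel, and a necessary and sufficient condition for consistency. Corollary 1 identifies the stationary Sobolev kernels that satisfy this condition for all targets. Theorem 2 shows that, for Matérn kernels of non-integer order, no choice of student regularization repairs the failure. It also reverses the separation between RaT and SM. Theorem 3 gives the exact rate for integer order.

For example, let the source be uniform on a ball, let the target be uniform on a smaller concentric ball, and take $n$ samples from each. With $s=\nu+d/2$, the squared errors are as follows.

| Matérn order | Laplace kernel | Minimax rate | Optimally tuned RaT |
|---|---|---|---|
| $s\in\mathbb N$ | $d$ odd | $n^{-2s/(2s+d)}$ | $n^{-1/(d+1)}$ |
| $s\notin\mathbb N$ | $d$ even | $n^{-2s/(2s+d)}$ | bounded away from zero |

On this problem, no Matérn kernel makes RaT minimax-optimal.

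**Paper organization:** Section 2 defines the model and the estimators. Section 3 states the results, Section 4 proves the three theorems, and Section 5 lists open questions. The appendices prove the corollary and four technical lemmas.

## 2 Problem and method formulation

### 2.1 Source and target data

We observe source pairs $(x_i,y_i)_{i\le n}$ with $y_i=f^*(x_i)+w_i$, and unlabeled target points $(\tilde x_j)_{j\le m}$. Here $x_i\sim P$ and $\tilde x_j\sim Q$ lie in $\mathbb R^d$. The $w_i$ are identically distributed with mean zero and variance $\sigma^2>0$. All these variables are independent, and the ratio $\rho=dQ/dP$ is bounded.

Student and teacher share a bounded continuous kernel $k$. Its reproducing kernel Hilbert space $\mathcal H$ contains $f^*$ and is dense in $L^2(P)$. The operator
$$Ku=\int k(\cdot,x)u(x)\,dP(x)$$
is then injective on $L^2(P)$.

We write $\|\cdot\|_P,\|\cdot\|_Q$ for the two $L^2$ norms and $\|\cdot\|_n,\|\cdot\|_m$ for their empirical versions, identifying a function with its vector of sample values. The second-moment operators on $\mathcal H$ are $\Sigma_Pf=Kf$ and $\Sigma_Qf=K(\rho f)$, with empirical versions $\widehat\Sigma_P,\widehat\Sigma_Q$. The error of an estimate is
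$$\operatorname{MSE}(\hat f)=\mathbb E_w\|\hat f-f^*\|_Q^2,$$
which is a function of the covariates.

The teacher ridge $\lambda>0$ is fixed. The student ridge $\gamma>0$ is non-random, but may depend on $n$, $m$ and $f^*$. Constants $c,C>0$ never depend on $n$, $m$ or $\gamma$.

### 2.2 Residual-as-teacher

For $a\in\mathbb R^m$ and $u\in\mathbb R^n$, define
$$F_a=\frac1m\sum_ja_jk(\cdot,\tilde x_j),\qquad G_u=\frac1n\sum_iu_ik(\cdot,x_i).$$
Then $\langle F_a,v\rangle_{\mathcal H}=\langle a,v\rangle_m$ and $\langle F_a,u\rangle_n=\langle a,G_u\rangle_m$. Put $\widehat K=[k(x_i,x_l)/n]$ and $R=(\widehat K+\lambda)^{-1}$. The KRR teacher maps $r\in\mathbb R^n$ to $Tr=G_{Rr}$. On $\mathcal H$ it acts as $\widehat M=\widehat\Sigma_P(\widehat\Sigma_P+\lambda)^{-1}$.

With student penalty $\frac{m\gamma}2\|f\|_{\mathcal H}^2$ and unit stepsize, the RaT update of [YW26a] is
$$f\mapsto(\widehat\Sigma_Q+\gamma)^{-1}\widehat\Sigma_Q\big(f+T(y-f)\big).$$
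Since $0\preceq\widehat M\preceq I$, this map is a strict contraction of $\mathcal H$. Its first iterate from zero is the SM estimate $\hat f^{\rm SM}_\gamma$. Its fixed point is the RaT estimate $\hat f_\gamma$, characterized by
$$\gamma\hat f_\gamma=\widehat\Sigma_QT(y-\hat f_\gamma).\tag{1}$$
Equivalently, $\hat f_\gamma=F_{\hat a}$, where
$$u=R(y-F_{\hat a}),\qquad\gamma\hat a_j=G_u(\tilde x_j).\tag{2}$$
Pairing $y=(\widehat K+\lambda)u+F_{\hat a}$ with $u$ and using Cauchy–Schwarz gives
$$J:=\langle u,y\rangle_n=\lambda\|u\|_n^2+\|G_u\|_{\mathcal H}^2+\gamma^{-1}\|G_u\|_m^2\le\|y\|_n^2/\lambda.\tag{3}$$

## 3 Main results

### 3.1 Consistency is equivalent to locality

Consider the closed subspace
$$\mathcal N=\{u\in L^2(P):Ku=0\ \ Q\text{-a.e.}\}.$$
Call $(k,P,Q)$ **local** if every $u\in\mathcal N$ vanishes $Q$-a.e. Let $u_0$ be the unique element of $\mathcal N$ such that
$$f_0:=f^*-(K+\lambda)u_0\quad\text{is orthogonal to }\mathcal N\text{ in }L^2(P).\tag{4}$$
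It exists by the Riesz representation theorem, is linear in $f^*$, and satisfies $\|u_0\|_P\le\|f^*\|_P/\lambda$.

> **Theorem 1 (Limit of RaT).** Let $\gamma\to0$ with $\gamma^4\min\{n,m\}\to\infty$.
>
> (a) For every $f^*\in\mathcal H$, we have $\mathbb E\|\hat f_\gamma-f^*+\lambda u_0\|_Q^2\to0$.
>
> (b) If $(k,P,Q)$ is local, then $\mathbb E\operatorname{MSE}(\hat f_\gamma)\to0$ for every $f^*\in\mathcal H$. Otherwise this holds only on a proper closed subspace of $\mathcal H$.

The proof is in Section 4.1. It also shows that the in-sample error $\mathbb E\|\hat f_\gamma-f^*\|_m^2$, the loss used in [YW26a], tends to $\lambda^2\|u_0\|_Q^2$.

To interpret the result, note that the population teacher is $K(K+\lambda)^{-1}$. It reports zero throughout the target exactly for the residuals $(K+\lambda)u$ with $u\in\mathcal N$. Such a residual equals $\lambda u$ on the target. Locality therefore says that a residual reported as zero on the target really is zero there. The condition does not involve $\lambda$.

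> **Corollary 1 (Stationary kernels).** Let $k(x,x')=\phi(x-x')$, where $\int(1+|x|)^d|\phi|<\infty$ and $\hat\phi(\xi)\asymp(1+|\xi|^2)^{-s}$ for some $s>d/2$. Locality holds for all $P$ with bounded density and all $Q$ with bounded $dQ/dP$ if and only if $1/\hat\phi$ is a polynomial.

The proof is in Appendix A. The condition is the classical spectral condition for a Gaussian Markov field [Pit71]. The Laplace kernel $e^{-|x-x'|}$ has $1/\hat\phi\propto(1+|\xi|^2)^{(d+1)/2}$, so it qualifies exactly when $d$ is odd. Smoothness and eigendecay do not decide the matter. On the line, $e^{-|x|}$ and $e^{-|x|}+e^{-2|x|}$ generate the same function space with equivalent norms, but only the first qualifies.

### 3.2 Non-integer order and a reverse separation

Let $L=1-\Delta$, and give $H^t=H^t(\mathbb R^d)$ the norm $\|L^{t/2}f\|_{L^2}$. From now on, $k(x,x')=\phi_s(x-x')$ is the Matérn kernel with $\hat\phi_s=(1+|\xi|^2)^{-s}$ and $s>d/2$. Thus $\mathcal H=H^s$. Other bandwidths and amplitudes follow by rescaling.

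**Nested designs:** Let $S$ and $\Omega$ be bounded Lipschitz domains with $\overline S\subset\Omega$. We assume that $P$ and $Q$ are supported on $\Omega$ and $S$ respectively, with densities $p$ and $q$ bounded above and away from zero there. In particular, $Ku=L^{-s}(pu)$.

A property holds for *generic* $f^*$ if it holds outside a meagre subset of $\mathcal H$.

> **Theorem 2 (Failure under every tuning).** Let $s\notin\mathbb N$, and let $n\le m=m_n\le n^A$ for a fixed $A$. Suppose that $\partial S$ lies in the zero set $Z$ of a nonzero polynomial, as it does for balls and polytopes.
>
> (a) If $\operatorname{MSE}(\hat f_{\gamma_n})\to0$ in probability along a subsequence with $\gamma_n\to0$, then $f^*$ is real-analytic on $\Omega\setminus(\overline S\cup Z)$.
>
> (b) For generic $f^*$, there is $c>0$ such that
> $$\inf_{\gamma>0}\Pr\big[\operatorname{MSE}(\hat f_\gamma)\ge c\big]\ge c\quad\text{for all large }n.\tag{5}$$
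>
> (c) There is $f^*\in\mathcal H$ for which (5) holds, while $\mathbb E\operatorname{MSE}(\hat f^{\rm SM}_{1/n})\le C/n$.

The proof is in Section 4.2. By part (a), a single non-analytic point of $f^*$ in the source region, even far from the target, rules out consistency with vanishing regularization. There is no restriction on how fast $\gamma_n$ vanishes, so nearly interpolating students are covered. In part (c), the first RaT iterate attains the parametric rate, and running the algorithm to convergence destroys consistency.

### 3.3 Integer order and the exact rate

For integer $s$, Corollary 1 gives consistency. The source data outside the target nevertheless determine the rate.

> **Theorem 3 (Exact rate).** Let $s\in\mathbb N$ and $m\ge n$. Suppose that $\partial S$ is smooth and that $p$ is smooth in $\Omega$.
>
> (a) With $\gamma=n^{-4s/(d+1)}$,
> $$\sup_{\|f^*\|_{\mathcal H}\le1}\mathbb E\operatorname{MSE}(\hat f_\gamma)\le Cn^{-1/(d+1)}.$$
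>
> (b) For generic $f^*$, there is $c>0$ such that
> $$\inf_{\gamma>0}\Pr\big[\operatorname{MSE}(\hat f_\gamma)\ge cn^{-1/(d+1)}\big]\ge\tfrac12\quad\text{for all large }n.$$

The proof is in Section 4.3. Since $2s/(2s+d)>1/2\ge1/(d+1)$, the loss relative to the minimax rate is always polynomial.

**The boundary layer:** The limit $f_0$ equals $f^*$ on $S$, but generically jumps across $\partial S$. The student resolves this jump at scale $h=\gamma^{1/(4s)}$. Its squared bias is then of order $h$, to be balanced against a variance of order $1/(nh^d)$. In effect, RaT turns a smooth regression problem into linear smoothing of a discontinuous function.

## 4 Proofs

### 4.1 Proof of Theorem 1

**Reduction to the population:** Let $M=\Sigma_P(\Sigma_P+\lambda)^{-1}$. For positive semidefinite operators $X,Y$ of bounded norm,
$$(\gamma+XY)^{-1}=\gamma^{-1}\big\{I-X^{1/2}(\gamma+X^{1/2}YX^{1/2})^{-1}X^{1/2}Y\big\}$$
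has norm at most $C\gamma^{-1}(1+\gamma^{-1/2})$. Hence
$$\gamma f_\gamma=\Sigma_QM(f^*-f_\gamma)\tag{6}$$
has a unique solution in $\mathcal H$, with $\|f^*-f_\gamma\|_{\mathcal H}\le C(1+\gamma^{-1/2})$. Subtracting (6) from (1) gives
$$(\gamma+\widehat\Sigma_Q\widehat M)(\hat f_\gamma-f_\gamma)=(\widehat\Sigma_Q\widehat M-\Sigma_QM)(f^*-f_\gamma)+\widehat\Sigma_QTw.$$
The operators $\widehat\Sigma_P,\widehat\Sigma_Q$ have mean-squared Hilbert–Schmidt errors $O(1/n)$ and $O(1/m)$. Moreover, $\|\widehat M-M\|\le\|\widehat\Sigma_P-\Sigma_P\|/\lambda$ and $\mathbb E_w\|Tw\|_{\mathcal H}^2\le C/n$. Therefore
$$\mathbb E\|\hat f_\gamma-f_\gamma\|_{\mathcal H}^2\le C(1+\gamma^{-4})(n^{-1}+m^{-1})\quad\text{for all }\gamma>0.\tag{7}$$

**Part (a):** Put $K_\lambda=K+\lambda$ and $u_\gamma=K_\lambda^{-1}(f^*-f_\gamma)$. Equation (6) becomes
$$f_\gamma=\gamma^{-1}K\rho Ku_\gamma,\qquad(K_\lambda+\gamma^{-1}K\rho K)u_\gamma=f^*.\tag{8}$$
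The positive operator $X=K_\lambda^{-1/2}K\rho KK_\lambda^{-1/2}$ on $L^2(P)$ has null space $K_\lambda^{1/2}\mathcal N$. By the spectral theorem, as $\gamma\to0$,
$$K_\lambda^{1/2}u_\gamma=\gamma(\gamma+X)^{-1}K_\lambda^{-1/2}f^*$$
converges to the projection of $K_\lambda^{-1/2}f^*$ onto this null space. By (4), that projection is $K_\lambda^{1/2}u_0$. Thus $f_\gamma\to f_0$ in $L^2(P)$, and hence in $L^2(Q)$. Since $f_0=f^*-\lambda u_0$ holds $Q$-a.e., the claim follows from (7).

**Part (b):** The map $f^*\mapsto u_0$ is bounded from $L^2(P)$ to $L^2(Q)$. Under locality it is zero. Conversely, if it vanishes on $\mathcal H$, then by density it vanishes on $L^2(P)$. It sends $K_\lambda v$ to $v$ for each $v\in\mathcal N$, so locality follows. ∎

### 4.2 Proof of Theorem 2

We use the following theorem of Segal and Goodman [SG65] for odd $d$, and Murata [Mur73] for all $d$.

**Anti-locality.** *Let $s\notin\mathbb N$. If $g\in H^{2s}$ and $L^sg$ both vanish on a nonempty open set, then $g=0$.*

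We also use the standard facts that, for $t>d/2$, the function $\phi_t$ is real-analytic off the origin and satisfies
$$|\partial^\alpha\phi_t(x)|\le C_\alpha|x|^{-|\alpha|}e^{-|x|/2}.\tag{9}$$
Set $\epsilon=(\log^2n/n)^{1/d}$ and
$$\mathcal V_t=\{f\in L^2(\mathbb R^d):\operatorname{supp}L^tf\subset\overline S\}.$$
The next two lemmas hold for any nested design and are proved in Appendix B.

> **Lemma 1 (Sampling).** Fix $t>d/2$. For $D\in\{\Omega,S\}$, $0<h\le1$ and $v\in H^t$,
> $$\|v\|_{L^\infty(D)}\le Ch^{-d/2}\big(\|v\|_{L^2(D)}+h^t\|v\|_{H^t}\big).\tag{10}$$
> If $m\ge n$, then with probability at least $1-Cne^{-c\log^2n}$, all $v\in H^t$ satisfy
> $$\big|\|v\|_n^2-\|v\|_P^2\big|\le\tfrac12\big(\|v\|_P^2+\epsilon^{2t}\|v\|_{H^t}^2\big),\tag{11}$$
> as well as the same bound with $\|\cdot\|_m,\|\cdot\|_Q$ in place of $\|\cdot\|_n,\|\cdot\|_P$.

> **Lemma 2 (Potentials).** Fix $t>d/2$. Every $f\in\mathcal V_t$ is real-analytic off $\overline S$, and
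> $$|\partial^\alpha f(x)|\le C_{\alpha,\delta}\,e^{-|x|/2}\|f\|_{L^2}\quad\text{when }\operatorname{dist}(x,S)\ge\delta.$$
> Moreover, $\|f\|_{L^2(\mathbb R^d)}\le C\|f\|_{L^2(\Omega)}$. In particular, $\mathcal V_t|_\Omega$ is closed in $L^2(\Omega)$.

#### 4.2.1 Proof of part (a)

Work along the given subsequence. By linearity, $\bar f=\mathbb E_w\hat f_\gamma$ is the estimate computed from the noiseless labels $y_i=f^*(x_i)$. Let $\hat a,u,J$ refer to these labels. By Jensen's inequality, $\|\bar f-f^*\|_Q\to0$ in probability. We first show that $\bar f$ must also fit the labels outside $S$.

**Step 1: Adding one observation.** By (2), the sum $\bar f+G_u$ is the KRR fit with ridge $\lambda$ and kernel
$$k'(x,x')=k(x,x')+\frac1{m\gamma}\sum_jk(x,\tilde x_j)k(\tilde x_j,x'),$$
and $u/n$ is its coefficient vector. Draw an independent $x_{n+1}\sim P$, and let $u^+$ solve
$$\lambda u_i^++\frac1n\sum_{l\le n+1}k'(x_i,x_l)u_l^+=f^*(x_i),\qquad i\le n+1.$$
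Put $G^+=\frac1n\sum_{i\le n+1}u_i^+k(\cdot,x_i)$. As in (3),
$$J^+:=\frac1n\sum_{i\le n+1}u_i^+f^*(x_i)=\frac\lambda n\sum_{i\le n+1}(u_i^+)^2+\|G^+\|_{\mathcal H}^2+\gamma^{-1}\|G^+\|_m^2\le C.$$
Exchangeability gives $\mathbb E(u_{n+1}^+)^2\le C$. For $G\in\{G_u,G^+\}$, we also obtain
$$\mathbb E\|G\|_Q^2\le C\gamma+C\,\mathbb E\|\widehat\Sigma_Q-\Sigma_Q\|\to0.\tag{12}$$

Let $e=f^*-\bar f-G_u$. Block inversion gives the usual leave-one-out identities (cf. [Wah90])
$$u_{n+1}^+=\frac{e(x_{n+1})}{\varsigma},\qquad J^+=J+\frac{e(x_{n+1})^2}{n\varsigma},$$
where $\varsigma\ge\lambda$ is a Schur complement. In particular, $J\le J^+$.

Fix $\psi\in C_c^\infty(S)$. Given the original covariates, the second moment of $u_{n+1}^+\psi(x_{n+1})$ is at most $C\|e\|_Q^2$, which tends to zero in probability. Hence this variable tends to zero in probability. It is bounded in $L^2$, so
$$\mathbb E\big[u_{n+1}^+\psi(x_{n+1})\big]\to0.\tag{13}$$

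**Step 2: The training error vanishes.** The functions $\psi+L^{-s}\mu$, with $\psi,\mu\in C_c^\infty(S)$, are dense in $L^2(P)$. Indeed, if $v$ is orthogonal to all of them, then $pv$ and $L^{-s}(pv)$ both vanish on $S$, and anti-locality gives $v=0$.

Write $f^*=\psi+L^{-s}\mu+v$. By exchangeability,
$$\mathbb EJ^+=\tfrac{n+1}n\,\mathbb E\big[u_{n+1}^+(\psi+v)(x_{n+1})\big]+\mathbb E\int G^+\mu\,dx.$$
By (12) and (13), we have $\limsup\mathbb EJ^+\le C\|v\|_P$, with $C$ independent of the decomposition. Since $\|v\|_P$ can be made arbitrarily small, $\mathbb EJ\to0$. Consequently,
$$\|\bar f-f^*\|_n^2=\|(\widehat K+\lambda)u\|_n^2\le CJ\to0\quad\text{in probability.}\tag{14}$$

**Step 3: The coefficients are polynomially bounded.** With probability $1-O(1/m)$, the target points are separated by $\tau=m^{-3/d}$. Pairing $\bar f=F_{\hat a}$ in $\mathcal H$ with a bump of radius $\tau$ at each target point gives
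$$\|\hat a\|_m\le\kappa\|\bar f\|_{\mathcal H},\qquad\kappa=Cm\tau^{-s}.$$
Since $\|\bar f\|_{\mathcal H}^2=\langle\hat a,\bar f\rangle_m$, inequality (10) yields
$$\|\bar f\|_{\mathcal H}\le\kappa\|\bar f\|_{L^\infty(S)}\le C\kappa h^{-d/2}\|\bar f\|_Q+C\kappa h^{s-d/2}\|\bar f\|_{\mathcal H}.$$
Choose $h$ so that the last coefficient equals $1/2$. It follows that $\|\hat a\|_m\le n^B$ with probability tending to one, for some fixed $B$. On this event, (9) gives
$$|\partial^\alpha\bar f(x)|\le C_\alpha n^B\operatorname{dist}(x,S)^{-|\alpha|}.\tag{15}$$

**Step 4: Passing to the limit.** Put $\delta=\sqrt\epsilon$, and fix an integer $r>d/2$ with $n^B\delta^r\to0$. Let
$$\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,S)\ge3\delta\}.$$
Choose a cutoff $\chi$, supported in a fixed bounded set, that equals one on $\Omega_\delta$, vanishes within distance $\delta$ of $S$, and satisfies $|\partial^\alpha\chi|\le C_\alpha\delta^{-|\alpha|}$. Let $f^*_\delta$ be a mollification of $f^*$ at scale $\delta$, so that $f_\delta^*\to f^*$ uniformly.

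Consider $v=\chi(\bar f-f_\delta^*)$. By (14), $\|v\|_n\to0$ in probability. By (15), $\epsilon^r\|v\|_{H^r}\le Cn^B\delta^r\to0$. Lemma 1 with $t=r$ then shows that $\|\bar f-f^*\|_{L^2(\Omega_\delta)}\to0$ in probability.

Let $\pi$ be the polynomial defining $Z$. On the remaining shell $\Omega\setminus(S\cup\Omega_\delta)$, we have $|\pi|\le C\delta$, and so $|\pi^r(\bar f-f^*)|\le Cn^B\delta^r$. Combining the three regions,
$$\pi^r\bar f\to\pi^rf^*\quad\text{in }L^2(\Omega),\text{ in probability.}$$

Set $t=s+r\deg\pi$. The Fourier transform of $\pi^r\phi_s(\cdot-\tilde x_j)$ is a polynomial multiple of $e^{-i\tilde x_j\cdot\xi}(1+|\xi|^2)^{-t}$. Thus $L^t(\pi^r\bar f)$ is supported on the target points, and $\pi^r\bar f\in\mathcal V_t$. Lemma 2 now shows that $\pi^rf^*$ is real-analytic on $\Omega\setminus\overline S$. ∎

#### 4.2.2 Proof of parts (b) and (c)

Suppose that (5) fails for every $c>0$. Then $\operatorname{MSE}(\hat f_{\gamma_n})\to0$ in probability along a subsequence on which $\gamma_n\to\gamma\in[0,\infty]$. Set $f_\infty=0$. By part (a), inequality (7) and continuity of $\gamma\mapsto f_\gamma$, one of the following holds:

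- **(I)** $f^*$ is real-analytic on $\Omega\setminus(\overline S\cup Z)$;
- **(II)** $f^*=f_\gamma$ on $S$ for some $\gamma\in(0,\infty]$.

**Part (b):** Call $f^*$ *rough* if there is no ball in $\Omega$ on which it agrees with an $H^{2s}$ function. For a fixed ball and integer $N$, the elements of $\mathcal H$ that agree there with a function of $H^{2s}$ norm at most $N$ form a closed set with empty interior. Hence rough functions are generic. By (8), $f_\gamma\in H^{2s}$, so a rough function satisfies neither (I) nor (II).

**Part (c):** Take a closed ball $U\subset\Omega\setminus(\overline S\cup Z)$. Let $\mathcal H_U$ be the closed subspace of functions supported in $U$. For $\varphi\in\mathcal H_U$, set $f^*=(K+\lambda)\varphi$. Then
$$Mf^*=K\varphi=f^*\quad\text{on }S.\tag{16}$$

Since $K\varphi\in H^{2s}$, alternative (I) forces $\varphi\in H^{2s}$. This holds only on a meagre subset of $\mathcal H_U$.

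Under (II) with $\gamma<\infty$, equations (6) and (16) give $\gamma f_\gamma=\Sigma_Q(I-M)f_\gamma$. The operator $\Sigma_Q(I-M)$ is compact, so (II) confines $f^*|_S$ to a countable union of finite-dimensional spaces. The map $\varphi\mapsto f^*|_S=K\varphi|_S$ is injective by anti-locality. Thus (II) also holds only on a meagre subset of $\mathcal H_U$, and some $\varphi$ yields (5).

For SM, equation (16) gives
$$\mathbb E\|Ty-f^*\|_Q^2\le C\,\mathbb E\|Ty-Mf^*\|_{\mathcal H}^2\le C/n.$$
The difference $e=Ty-\hat f^{\rm SM}_\gamma=\gamma(\widehat\Sigma_Q+\gamma)^{-1}Ty$ satisfies $\mathbb E_w\|e\|_{\mathcal H}^2\le C$ and $\mathbb E_w\|e\|_m^2\le C\gamma$ for every design. Lemma 1 gives $\mathbb E\|e\|_Q^2\le C(\gamma+\epsilon^{2s}+1/n)$. Since $2s>d$, we have $\epsilon^{2s}=o(1/n)$, and the claim follows. ∎

### 4.3 Proof of Theorem 3

Write $h_n=n^{-1/(d+1)}$, and take $n$ large enough that $\epsilon\le h_n$. Define
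$$[f]_h^2=\|f\|_P^2+h^{2s}\|f\|_{\mathcal H}^2.$$
Let $\mathcal E$ be the event of Lemma 1 for both $t=s$ and $t=2s$. On $\mathcal E$, we have $\|f\|_n+\|f\|_m\le C[f]_\epsilon$. The following lemmas are proved in Appendix C.

> **Lemma 3 (Target expansions).** On $\mathcal E$, the following hold for $\epsilon\le h\le1$.
>
> (i) Every $a\in\mathbb R^m$ satisfies $[F_a]_h\le C(\|F_a\|_n+h^{2s}\|a\|_m)$.
>
> (ii) There is a linear map $f\mapsto a(f)$ on $\mathcal V_s\cap H^{2s}$ with $\|a(f)\|_m\le C\|f\|_{H^{2s}}$ and $[f-F_{a(f)}]_h\le Ch^{2s}\|f\|_{H^{2s}}$.

> **Lemma 4 (Smoothing the limit).** For $0<h\le1$, there is $f^h\in\mathcal V_s\cap H^{2s}$ with
> $$\|f^h-f_0\|_P+h^s\|f^h\|_{\mathcal H}+h^{2s}\|f^h\|_{H^{2s}}\le C\sqrt h\,\|f^*\|_{\mathcal H},$$
> where $C$ does not depend on $f^*$.

We also use an identity that follows from (2). For any $a\in\mathbb R^m$ and $b=\hat a-a$,
$$\langle F_b,RF_b\rangle_n+\gamma\|b\|_m^2=\langle F_b,R(y-F_a)\rangle_n-\gamma\langle b,a\rangle_m.\tag{17}$$
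Here $cI\preceq R\preceq CI$. From now on, $h=\gamma^{1/(4s)}$.

#### 4.3.1 Proof of the upper bound

Put $\Lambda=\|f^*\|_{\mathcal H}+\sigma$. We claim that, with $C$ independent of $f^*$,
$$\mathbb E\Big[1_{\mathcal E}\big(\|\hat f_\gamma-f_0\|_P^2+h^{2s}\|\hat f_\gamma\|_{\mathcal H}^2\big)\Big]\le C\Lambda^2h\qquad\text{for }h_n\le h\le1.\tag{18}$$
Locality gives $f_0=f^*$ on $S$. By (2) and (3), $\operatorname{MSE}(\hat f_\gamma)\le C\Lambda^2/\gamma$ for every design, and $\Pr(\mathcal E^c)$ decays faster than any power of $n$. Thus (18) with $h=h_n$ proves part (a).

**Proof of the bound (18):** Take $a=a(f^h)$ in (17), and put $z_i=u_0(x_i)+w_i/\lambda$. At the source points, (4) gives
$$y-F_a=(\widehat K+\lambda)z+e,\qquad e=(f_0-f^h)+(f^h-F_a)+(Ku_0-G_z).$$
The function $G_z$ is an i.i.d. average with mean $Ku_0$, so $\mathbb E\|Ku_0-G_z\|_{\mathcal H}^2\le C\Lambda^2/n$. Lemmas 3 and 4 then give
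$$\mathbb E\big[1_{\mathcal E}\big(\|e\|_n^2+h^{4s}\|a\|_m^2\big)\big]\le C\Lambda^2h.$$

Let $\Xi$ be the norm, dual to $[\cdot]_h$, of the functional $f\mapsto\langle f,z\rangle_n-\langle f,u_0\rangle_P$. This functional is a centered i.i.d. average in a Hilbert space. By (10),
$$\mathbb E\,\Xi^2\le\frac{C\Lambda^2}{nh^d}\le C\Lambda^2h.$$
Since $Ku_0$ vanishes on $S$, we have $\langle F_b,u_0\rangle_P=\langle b,Ku_0\rangle_m=0$. Hence $|\langle F_b,z\rangle_n|\le\Xi\,[F_b]_h$.

Put $\mathcal D=\|F_b\|_n+h^{2s}\|b\|_m$. On $\mathcal E$, Lemma 3(i) gives $[F_b]_h\le C\mathcal D$, so (17) yields
$$\mathcal D^2\le C\mathcal D\big(\|e\|_n+\Xi+h^{2s}\|a\|_m\big).$$
Therefore $\mathbb E\big[1_{\mathcal E}[F_b]_h^2\big]\le C\Lambda^2h$. Writing $\hat f_\gamma=F_b+(F_a-f^h)+f^h$ and applying the two lemmas again proves (18). ∎

#### 4.3.2 Proof of the lower bound

**The jump functional:** Let $\zeta$ be a smooth cutoff that equals one near $\partial S$ and is supported in a thin tubular neighborhood inside $\Omega$. Set
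$$\varphi=\frac{(-1)^s}{(2s-1)!}\,\zeta\,\operatorname{dist}(\cdot,S)^{2s-1}.$$
In normal coordinates, $L^s$ is $(-1)^s\partial_r^{2s}$ plus terms with fewer normal derivatives. Hence $L^s\varphi=\omega-\psi$, where $\omega$ is surface measure on $\partial S$ and $\psi$ is bounded and supported in $\Omega$. The function $\phi_s*(\omega-\psi)=\varphi$ vanishes at every target point, so
$$\int F_a\,d\omega=\int F_a\psi\,dx\quad\text{for all }a\in\mathbb R^m.\tag{19}$$

Define a bounded linear functional on $\mathcal H$ by
$$\mathsf j(f^*)=\int f_0\psi\,dx-\int f^*\,d\omega.$$
The first term is continuous for the $L^2(P)$ norm and the second is not, so $\mathsf j\ne0$. A generic $f^*$ is therefore rough, in the sense of Section 4.2.2, and has $\mathsf j(f^*)\ne0$. Fix such an $f^*$. We treat three ranges of $h$, with $h_0$ a small constant.

**Case $h_n\le h\le h_0$:** Let $\bar f=\mathbb E_w\hat f_\gamma$ and $e=\bar f-f^*$. By (18) and the inequalities of Jensen and Markov, with probability at least $1/2$,
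$$\|\bar f-f_0\|_P\le C\sqrt h,\qquad\|e\|_{\mathcal H}\le Ch^{1/2-s}.$$
By (19), $|\int e\,d\omega-\mathsf j(f^*)|\le C\sqrt h$. For small enough $h_0$, this gives $\|e\|_{L^2(\partial S)}\ge c$. The trace and interpolation inequalities now yield
$$c\le\|e\|_{L^2(S)}\|e\|_{H^1(S)}\le C\|e\|_{L^2(S)}^{2-1/s}\|e\|_{\mathcal H}^{1/s}\le C\big(\|e\|_Q/\sqrt h\big)^{2-1/s}.$$
Thus $\operatorname{MSE}(\hat f_\gamma)\ge\|e\|_Q^2\ge ch\ge ch_n$.

**Case $h\ge h_0$:** By (8), $\|u_\gamma\|_P\le\|f^*\|_P/\lambda$, so the functions $f_\gamma$ are bounded in $H^{2s}$ on this range. Roughness and weak compactness give $\inf_{h\ge h_0}\|f_\gamma-f^*\|_Q>0$. By (7), the MSE exceeds a positive constant with probability tending to one, uniformly over these $\gamma$.

**Case $h\le h_n$:** We bound the variance on $\mathcal E$. Let $W:(\mathbb R^n,\|\cdot\|_n)\to L^2(Q)$ be the linear map from labels to the RaT estimate. Then
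$$\operatorname{MSE}(\hat f_\gamma)\ge\frac{\sigma^2}n\|W\|_{\rm HS}^2.$$

Put $\ell=Nh_n$ for a large constant $N$. Let $\mathcal W$ be spanned by at least $c\ell^{-d}$ disjoint translates, inside $S$, of a fixed smooth bump scaled to width $\ell$. Because $s$ is an integer, $\mathcal W\subset\mathcal V_s$. Each $f\in\mathcal W$ satisfies $\|f\|_{H^t}\le C\ell^{-t}\|f\|_{L^2}$ for $t\in\{s,2s\}$.

Given $f\in\mathcal W$, set $a=a(f)$ and apply the estimator to the labels $y=F_a$. Identity (17) gives $\|b\|_m\le\|a\|_m$ and $\|F_b\|_n\le Ch_n^{2s}\|a\|_m$. Lemma 3 at scale $h_n$ then shows that
$$\|Wy-f\|_Q\le CN^{-2s}\|f\|_{L^2},\qquad\|y\|_n\le C\|f\|_{L^2}.$$
For large $N$, we obtain $\|Wy\|_Q\ge c\|f\|_{L^2}\ge c'\|y\|_n$. In particular, $f\mapsto y$ is injective, and $W$ has at least $\dim\mathcal W$ singular values of size $c'$ or more. Hence
$$\operatorname{MSE}(\hat f_\gamma)\ge\frac c{nh_n^d}=ch_n.\qquad∎$$

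## 5 Discussion

When the target is a sub-population, whether RaT removes the teacher's bias is decided by locality of the inverse kernel. Matérn kernels of non-integer order leave a persistent error inside the target. Those of integer order confine it to a boundary layer, at a polynomial cost in the rate. These results do not conflict with [YW26a]: functions in the span of target kernel sections are orthogonal to $\mathcal N$, so $u_0=0$ for them.

Theorem 1 also shows how to restore consistency. If $P$ and $Q$ have the same null sets, then $\mathcal N=\{0\}$. It therefore suffices to discard source observations outside the target, or to draw the student's covariates from $(P+Q)/2$. The Gaussian kernel also has $\mathcal N=\{0\}$ whenever $Q$ has a density, because $Ku$ is then real-analytic.

Several questions remain. We have not treated different student and teacher kernels, early stopping of the iteration, or data-dependent $\gamma$. Theorem 3 assumes a target density with a sharp edge. It would be useful to know how gradually the density must vanish for RaT to recover the minimax rate.

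## Appendix A: Proof of Corollary 1

**Sufficiency:** If $1/\hat\phi$ is a polynomial, its degree is $2s$. For $u\in L^2(P)$, the function $g=Ku=\phi*(pu)$ lies in $H^{2s}$, and $pu$ is a linear combination of its derivatives of order at most $2s$. The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this fact repeatedly gives $pu=0$ almost everywhere on $\{g=0\}$. For $u\in\mathcal N$, this set has full $Q$-measure, so $u=0$ holds $Q$-a.e.

**Necessity:** For $\varphi\in C_c^\infty$, define $v$ by $\hat v=\hat\varphi/\hat\phi$. The derivatives of $1/\hat\phi$ up to order $d$ grow at most polynomially. Thus $\hat v\in L^1\cap H^d$, so $v$ is bounded and integrable.

Take $p\propto|v|+e^{-|x|^2}$ and $u=v/p$, and let $Q$ be $P$ conditioned on the complement of $\operatorname{supp}\varphi$. Then $u$ is bounded and $Ku=\varphi$, so $u\in\mathcal N$. Locality gives $\operatorname{supp}v\subset\operatorname{supp}\varphi$. Letting $\varphi$ run through an approximate identity shows that the inverse Fourier transform of $1/\hat\phi$ is supported at the origin. Hence $1/\hat\phi$ is a polynomial. ∎

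## Appendix B: Auxiliary results for Theorem 2

For a bounded Lipschitz domain $D$, let $E_Dv$ be the Stein extension of $v|_D$ to $\mathbb R^d$. It satisfies $\|E_Dv\|_{H^j}\le C\|v\|_{H^j(D)}$ for all integers $j\ge0$ [Ste70, Ch. VI]. By interpolation, $E_D$ is bounded on $H^t$ for every $t\ge0$.

### B.1 Proof of Lemma 1

Apply Fourier inversion and Cauchy–Schwarz to $E_Dv$, using
$$\int\big(1+h^{2t}(1+|\xi|^2)^t\big)^{-1}d\xi\le Ch^{-d}.$$
This gives (10).

For (11), we use the following standard consequence of the operator Bernstein inequality [Min17]. Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2\le U$ and $c\le\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$. Then their empirical second-moment operator is within $1/2$ of its mean, except with probability $CUe^{-c'n/U}$.

Equip $H^t$ with the squared norm $\|v\|_P^2+\epsilon^{2t}\|v\|_{H^t}^2$, and let $\xi_i$ represent evaluation at $x_i$. The mean operator has quadratic form $\|v\|_P^2$, so its norm lies in $[c,1]$. By (10), we may take $U=C\epsilon^{-d}=Cn/\log^2n$. The target sample is handled in the same way. ∎

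### B.2 Proof of Lemma 2

Write $f=\phi_t*\mu$, where $\mu=L^tf$ is supported in $\overline S$ and $\|\mu\|_{H^{-2t}}=\|f\|_{L^2}$. Off $\overline S$, we have $f(x)=\langle\mu,\phi_t(x-\cdot)\rangle$. Analyticity of $f$ follows from that of $\phi_t$, and the derivative bounds follow from (9).

Suppose that the norm inequality fails. Then there are $f_j\in\mathcal V_t$ with $\|f_j\|_{L^2}=1$ and $\|f_j\|_{L^2(\Omega)}\to0$. Along a subsequence, they converge weakly to some $f\in\mathcal V_t$ that vanishes on $\Omega$.

For a sufficiently narrow mollifier $\eta$, the functions $f*\eta$ and $L^t(f*\eta)$ have disjoint supports. Thus $\|f*\eta\|_{H^t}=0$, and so $f=0$. Evaluation at any $x\notin\Omega$ is bounded on $\mathcal V_t$, so $f_j(x)\to0$. Since $|f_j(x)|\le Ce^{-|x|/2}$ off $\Omega$, dominated convergence gives $\|f_j\|_{L^2}\to0$, a contradiction. ∎

## Appendix C: Auxiliary results for Theorem 3

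### C.1 Proof of Lemma 3

On $\mathcal E$, every $v\in\mathcal H$ satisfies
$$|\langle F_a,v\rangle_{\mathcal H}|\le C\|a\|_m[v]_\epsilon.\tag{20}$$
Let $\Pi$ be the Fourier projection onto $\{1+|\xi|^2>\epsilon^{-2}\}$. Taking $v=\Pi F_a$, and then $v=L^s(I-\Pi)F_a$, gives
$$[\Pi F_a]_\epsilon\le C\epsilon^{2s}\|a\|_m,\qquad\|(I-\Pi)F_a\|_{H^{2s}}\le C\|a\|_m.\tag{21}$$

**Part (i):** Apply (11) with $t=s$ to $\Pi F_a$, and with $t=2s$ to $(I-\Pi)F_a$. By (21),
$$\|F_a\|_P\le C\big(\|F_a\|_n+\epsilon^{2s}\|a\|_m\big).$$
Taking $v=F_a$ in (20) gives $[F_a]_h^2\le\|F_a\|_P^2+Ch^{2s}\|a\|_m[F_a]_h$. These two bounds prove the claim.

**Part (ii):** Let $\mu=L^sf$, an $L^2$ function supported in $\overline S$. By Lemma 1, every $v\in H^{2s}$ satisfies
$$\Big|\int\mu v\Big|\le C\|f\|_{H^{2s}}\big(\|v\|_m^2+\epsilon^{4s}\|v\|_{H^{2s}}^2\big)^{1/2}.$$
The Riesz theorem provides $z\in H^{2s}$, linear in $f$, such that
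$$\int\mu v=\langle z,v\rangle_m+\epsilon^{4s}\int L^sz\,L^sv,\qquad\|z\|_m+\epsilon^{2s}\|z\|_{H^{2s}}\le C\|f\|_{H^{2s}}.$$
Set $a_j=z(\tilde x_j)$. Since $\int\mu v=\int fL^sv$ and $\langle z,v\rangle_m=\int F_aL^sv$, we obtain $f-F_a=\epsilon^{4s}L^sz$. Thus $\|f-F_a\|_{L^2}\le C\epsilon^{2s}\|f\|_{H^{2s}}$. By (21),
$$\epsilon^s\|f-F_a\|_{\mathcal H}\le\|f-F_a\|_{L^2}+\epsilon^s\|\Pi f\|_{\mathcal H}+\epsilon^s\|\Pi F_a\|_{\mathcal H}\le C\epsilon^{2s}\|f\|_{H^{2s}}.$$
The claim follows because $h\ge\epsilon$. ∎

### C.2 Proof of Lemma 4

By linearity, assume $\|f^*\|_{\mathcal H}\le1$. By (8), each $f_\gamma$ lies in $\mathcal V_s\cap H^{2s}$, and $f_\gamma\to f_0$ in $L^2(\Omega)$. Lemma 2 upgrades this to convergence in $L^2(\mathbb R^d)$. This extends $f_0$ to an element of $\mathcal V_s$ with $\|f_0\|_{L^2}\le C$. By locality, $f_0=f^*$ on $S$.

**Regularity outside the target:** We use classical Dirichlet regularity [LM72, Ch. 2]. Let $\mathcal A$ be strongly elliptic of order $2l$, with coefficients smooth on the closure of a smooth bounded open set $D$. If $v\in H_0^l(D)$ and $\mathcal Av\in H^{1-l}(D)$, then
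$$\|v\|_{H^{l+1}(D)}\le C\big(\|\mathcal Av\|_{H^{1-l}(D)}+\|v\|_{H^l(D)}\big).$$

The function $g=Ku_0$ vanishes on $S$ and has $\|g\|_{H^{2s}}\le C$. On $\Omega$, we have $f_0=f^*-g-\lambda p^{-1}L^sg$. Since $L^sf_0=0$ off $\overline S$, the differential operator $\mathcal A=L^sp^{-1}L^s$ satisfies
$$\lambda\mathcal Ag=L^s(f^*-g)\quad\text{on }\Omega\setminus\overline S.$$
The right side is bounded in $H^{-s}\subset H^{1-2s}$.

Choose a smooth domain with $\overline S\subset\Omega'\Subset\Omega$, and $\zeta\in C_c^\infty(\Omega')$ equal to one near $\overline S$. Put $D=\Omega'\setminus\overline S$, so that $\zeta g\in H_0^{2s}(D)$. The commutator $[\mathcal A,\zeta]$ has order at most $4s-1$, so $\mathcal A(\zeta g)$ is bounded in $H^{1-2s}(D)$. Hence $\|\zeta g\|_{H^{2s+1}(D)}\le C$. Together with the derivative bounds of Lemma 2, this gives $\|f_0\|_{H^1(\mathbb R^d\setminus\overline S)}\le C$.

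**Mollification:** We can therefore write $f_0=v_1+1_Sv_2$, with $v_1,v_2$ bounded in $H^1(\mathbb R^d)$. By the trace inequality, the integral of $v_2^2$ over the $\delta$-neighborhood of $\partial S$ is $O(\delta)$. Consequently,
$$\|f_0(\cdot-z)-f_0\|_{L^2}^2\le C|z|\quad\text{for }|z|\le1.$$
For a mollifier $\eta_h$ of width $h$, it follows that
$$\|f_0*\eta_h-f_0\|_{L^2}\le C\sqrt h,\qquad\|f_0*\eta_h\|_{H^t}\le Ch^{1/2-t}\quad\text{for }t\in\{s,2s\}.\tag{22}$$

**Returning to $\mathcal V_s$:** The adjoint $E_S^*$ is bounded on $H^{-t}$ for $t\in\{0,s,2s\}$. Its values are supported in $\overline S$, and it fixes every $L^2$ function supported there. Thus $\mathcal P=L^{-s}E_S^*L^s$ is bounded on $L^2$, $H^s$ and $H^{2s}$, and takes values in $\mathcal V_s$. It fixes each $f_\gamma$, and so by continuity it fixes $f_0$. By (22), the function $f^h=\mathcal P(f_0*\eta_h)$ has the required properties. ∎
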